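# Sublinear Regret for Online Reinforcement Learning with Misspecified Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning with adversarial losses, bandit feedback and unknown dynamics, when the dynamics are only within $L_1$ distance $\zeta$ of a linear MDP. Existing guarantees either contain a regret term linear in the number of episodes $K$, or are exponential in the horizon. We show that neither is necessary for competing with an arbitrary finite policy class $\Pi$.

Let $A$ be the number of actions and $\kappa=\log A/\log(1/\zeta)$. For every $\zeta<1$, that is, whenever the model improves on the zero kernel, we obtain regret of order $K^{1-1/(3+O(\kappa))}$ with no assumption on the bounded losses. For stationary losses, we prove upper and lower bounds showing that the optimal sample complexity scales as $\epsilon^{-2-\Theta(\kappa)}$. For fixed $A$ and $\zeta$, the other factors are polynomial in the dimension and horizon, and logarithmic in $|\Pi|$. Misspecification therefore changes the exponent of the rate but does not limit the attainable accuracy. The results extend to nonlinear classes, and give sample complexity $\epsilon^{-2-o(1)}$, with polynomial dependence on the horizon, in kernel and Lipschitz MDPs.

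## 1 Introduction

The linear MDP of Jin et al. (2020) is the standard model for exploration with function approximation. Much recent work has made learning in this model robust to adversarial losses. With bandit feedback and unknown dynamics, the $K^{14/15}$ regret bound of Luo et al. (2021) was improved to $K^{8/9}$ by Dai et al. (2023) and to $K^{6/7}$ by Sherman et al. (2023). The optimal $\sqrt K$ rate was reached by Liu et al. (2024a), and in polynomial time by Liu et al. (2026).

Robustness to errors in the model is less well understood. If the transitions are only $\zeta$-close to linear, the bound of Jin et al. (2020) gains a term of order $\zeta dH^2K$, where $d$ is the dimension and $H$ the horizon. This error floor does not shrink with more data, and the bound is vacuous unless $\zeta\lesssim1/(dH)$. Some floor is unavoidable when the benchmark is the set of all policies. Against a given policy class, importance sampling removes it, at a cost of $A^H$ episodes (Kearns et al., 1999). To our knowledge, no previous result for misspecified linear MDPs avoids both costs.

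We start from an observation that Sherman et al. (2023) use to evaluate exploration bonuses: under linear dynamics, the one-step backup of *any* bounded function is linear, even if the function is not. We assume only that these backups are approximated, up to a constant error, by a learnable class. We show that such a weak model can be boosted to arbitrary accuracy.

**Contributions.**

- For every $\zeta<1$ we obtain sublinear regret against any finite policy class, with arbitrary adversarial losses and polynomial dependence on the horizon (Theorem 1). We need no simulator and no exploratory or realizability assumption.
- For stationary losses, the optimal exponent of $1/\epsilon$ is $2+\Theta(\kappa)$, with universal constants, for all $A\ge2$ and $\zeta\in(0,1)$ (Theorems 2 and 3). The condition $\zeta<1$ is sharp, since $\Omega(A^{H-1})$ episodes are necessary at $\zeta=1$.
- In kernel MDPs with any bounded kernel, and in Lipschitz MDPs of any fixed dimension, the exponent is $2+o(1)$ (Corollary 1). No eigenvalue decay or eluder condition is needed.

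These results are statistical. The algorithm enumerates $\Pi$ and searches over function classes, so it is not computationally efficient. As $\kappa\to0$, our upper and lower regret exponents tend to $2/3$ and $1/2$, and we leave this gap open. In particular, we do not improve the known rate when both dynamics and losses are exactly linear.

**Overview of techniques.** We represent each policy's occupancy measure by importance weights on one common exploration distribution. Each additional step can multiply these weights by $A$. Every $m$ steps we therefore replace them by smaller weights that represent almost the same measure.

A weak model cannot certify such a replacement in one step, because two measures that look identical to the model may be far apart. However, a discrepancy that is invisible to the model shrinks by a factor $\zeta$ at the next transition. We run the old and new weights side by side, and repeatedly correct the part of the discrepancy that has become visible. The error decays geometrically. A window of length $m\approx\log(1/\epsilon)/\log(1/\zeta)$ then suffices, at a cost of $A^{O(m)}=\epsilon^{-O(\kappa)}$.

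The corrections must not undo this contraction. For small $\zeta$ we make them in $L_1$, which preserves the leading exponent $2$. For large $\zeta$ we make them in relative entropy, where they never increase the error. Finally, a replacement may discard mass but creates almost none. This keeps errors additive over the horizon, and the discarded mass tells us which policy to explore next.

### 1.1 Additional Related Work

**Misspecified function approximation.** Guarantees with an additive approximation term appear in Jin et al. (2020), Agarwal et al. (2020) and Lattimore et al. (2020), among others. Wang et al. (2020) assume, as we do, that all backups are approximated by a function class. Their bound involves the eluder dimension and retains an error floor. Du et al. (2020) prove exponential lower bounds when value functions or individual transition probabilities are approximately linear. Their entrywise notion of error is much weaker than $L_1$ error, so there is no conflict with our results.

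**Agnostic policy learning.** Without assumptions on the dynamics, competing with a policy class can require exponentially many episodes (Krishnamurthy et al., 2016). Sekhari et al. (2021) treat low-rank dynamics with unknown features, at a cost exponential in the rank. Jia et al. (2023) restrict the policy class instead.

**Importance weights and forgetting.** Liu et al. (2018) use marginalized importance weights to avoid exponential variance, and Yuan et al. (2021) interpolate between these and trajectory weights. Huang et al. (2023) propagate clipped occupancy estimates in low-rank MDPs.

The closest precursor of our rates is Hu and Wager (2023). They study off-policy evaluation in rapidly mixing systems, and prove matching upper and lower bounds with an exponent determined by overlap and mixing time. Mixing corresponds to our assumption with a single constant feature. In general our assumption implies neither mixing nor easy exploration, since every linear MDP satisfies it. Our entropy argument is also related to filter stability in observable POMDPs (Golowich et al., 2023).

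**Tools from other areas.** Lemma 1(a) is an inequality of the type introduced by Doeblin and Fortet (1937). Lemma 5 adapts the regularity lemma of Trevisan et al. (2009). Algorithm 3 uses multicalibration (Hébert-Johnson et al., 2018), which Gopalan et al. (2022) applied to importance weights. Lemma 6 adapts the argument that Dobrushin's coefficient bounds the contraction of relative entropy (Cohen et al., 1993; Polyanskiy and Wu, 2016).

## 2 Problem Setup

**Episodic MDPs.** An MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, a horizon $H$, an initial state $s_1$, and unknown kernels $P_1,\dots,P_{H-1}$. Write $\mathcal X=\mathcal S\times\mathcal A$, $x_h=(s_h,a_h)$ and $P_hf(x)=\mathbb E_{s'\sim P_h(\cdot|x)}f(s')$.

Policies are Markov and may be randomized. The law of $x_h$ under $\pi$ is $\rho_h^\pi$. The kernel taking $x_h$ to $x_{h+1}$ under $\pi$ is $T_h^\pi$, so $\rho_{h+1}^\pi=\rho_h^\pi T_h^\pi$.

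**Weak models.** A class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ has *complexity at most $d$* if, for all $n$ and all $z_1,\dots,z_n\in\mathcal X$,
$$\mathbb E\sup_{g\in\mathcal F}\Big|\sum_{i=1}^n\varepsilon_ig(z_i)\Big|\le\sqrt{dn},$$
where the $\varepsilon_i$ are independent uniform signs.

**Assumption 1 (Weak model).** The learner knows $\zeta\in(0,1)$, $d\ge1$ and a class $\mathcal F$ of complexity at most $d$ with the following property. For every $h<H$ and every $f:\mathcal S\to[-1,1]$, some $g\in\mathcal F$ satisfies $\|P_hf-g\|_\infty\le\zeta$.

At $\zeta=1$, every MDP has this property with $\mathcal F=\{0\}$. We take $\mathcal F$ to be convex and symmetric, which does not change its complexity. The main examples are the following.

1. *Misspecified linear MDPs.* Suppose $P_h(\cdot|x)$ is within $L_1$ distance $\zeta$ of $\phi(x)^\top\psi_h$, for known features $\phi(x)\in\mathbb R^{d_0}$ and unknown signed measures $\psi_h$. Take linear functions of $\phi$, clipped to $[-1,1]$. This class has pseudo-dimension $O(d_0)$, so $d=O(d_0)$ without any norm bounds (van der Vaart and Wellner, 1996).
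2. *Kernel MDPs* (Yang et al., 2020). Suppose all backups $P_hf$ have norm at most $B$ in the RKHS of a known kernel bounded by one. The clipped ball gives $d=O(1+B^2)$, for every $\zeta$.
3. *Lipschitz MDPs.* Suppose $\mathcal S=[0,1]^b$ and $s\mapsto P_h(\cdot|s,a)$ is $\beta$-Lipschitz from $\ell_\infty$ to $L_1$. Functions that are constant on the cells of a grid give $d=A\lceil\beta/\zeta\rceil^b$, for every $\zeta$.

**Learning objective.** An oblivious adversary fixes arbitrary losses $\ell_h^k:\mathcal X\to[0,1]$. In episode $k$ the learner plays a policy $\pi^k$, and observes only the trajectory and the losses along it. Let $V^{k,\pi}=\sum_h\mathbb E_{x\sim\rho_h^\pi}\ell_h^k(x)$. For a known finite policy class $\Pi$,
$$\mathrm{Reg}=\sum_{k=1}^KV^{k,\pi^k}-\min_{\pi\in\Pi}\sum_{k=1}^KV^{k,\pi}.$$
The class $\Pi$ need not be related to $\mathcal F$. Some restriction on the benchmark is necessary, since with unstructured losses the regret against all policies grows with $|\mathcal S|$ (Liu et al., 2024b).

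**Additional notation and definitions.** For a signed measure $e$, write $e(f)=\int f\,de$, and let $e_+,e_-$ be its positive and negative parts. Set
$$\|e\|=e_+(1)+e_-(1),\qquad \|e\|_{\mathcal F}=\sup_{g\in\mathcal F}|e(g)|.$$
The measure with density $w$ with respect to $e$ is $we$. Maxima and minima of measures are taken on densities. All functions and suprema are assumed measurable. Throughout,
$$\kappa=\frac{\log A}{\log(1/\zeta)},\qquad \Gamma=\frac{dAH}{\zeta(1-\zeta)}.$$

## 3 Algorithm and Main Result

The algorithm has two phases. The first ignores the losses and learns an exploration distribution, together with importance weights for every policy. The second runs exponential weights over $\Pi$ and estimates losses from occasional exploration episodes, as in label-efficient prediction (Cesa-Bianchi and Lugosi, 2006).

**Exploration episodes and weights.** Given a list $\mathcal C$ of policies, an *exploration episode* draws $\pi'\in\mathcal C$ and $t\in\{0,\dots,H-1\}$ uniformly. It follows $\pi'$ for $t$ steps and then plays uniformly random actions. A *batch* consists of $n$ fresh exploration episodes, with $n$ given by Lemma 2.

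A *weight at layer $h$* is a bounded function $U\ge0$ of $(\pi',t,x_1,\dots,x_h)$ that vanishes when $t\ge h$. It represents the measure $[U]$ on $\mathcal X$ given by
$$[U](f)=\mathbb E[Uf(x_h)],$$
where the expectation is over one exploration episode. Let $I_h^\pi=A\,\pi_h(a_h|s_h)$. All later actions are uniform wherever $U\ne0$, so the Markov property gives
$$[w(x_h)U]=w[U],\qquad [UI_{h+1}^\pi]=[U]T_h^\pi.\tag{1}$$

For a target accuracy $\epsilon\in(0,1]$, set
$$\delta=\frac{\epsilon}{7H^3},\qquad\alpha=H\delta,\qquad m_0=\Big\lceil\frac{2\log(1/\delta)}{\log(1/\zeta)}\Big\rceil,\qquad R_h=|\mathcal C|HA^{m_0}\mathbf 1\{t<h\}.$$
The routine $\mathrm{Transfer}(\pi,h,U)$ takes a weight at layer $h$. It returns a weight at layer $h+m$ that is built from $R_h$, so the bound on its size does not depend on $U$. Sections 3.1 and 3.2 specify the routine and the window length $m$.

> **Algorithm 1: Boosted importance weighting** (input $\epsilon$, confidence $p$, step size $\eta$)
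>
> *Phase I.*
> 1. Let $\mathcal C$ consist of the uniform policy.
> 2. For each $\pi\in\Pi$, set $U_1^\pi=H\mathbf 1\{t=0\}I_1^\pi$. For $h=2,\dots,H$, set $U_h^\pi=\mathrm{Transfer}(\pi,h-m,U_{h-m}^\pi)$ if $m$ divides $h-1$, and $U_h^\pi=U_{h-1}^\pi I_h^\pi$ otherwise. The policies are processed in parallel and share their batches.
> 3. Draw a batch. If the empirical mean of some $U_h^\pi$ is below $1-4H^3\delta$, append one such $\pi$ to $\mathcal C$ and return to step 2.
>
> *Phase II.* In each remaining episode $k$:
>
> 4. Set $q_k(\pi)\propto\exp(-\eta\sum_{i<k}\widehat V^{i,\pi})$, summing over Phase II episodes.
> 5. With probability $\epsilon$, run an exploration episode and set $\widehat V^{k,\pi}=\epsilon^{-1}\sum_hU_h^\pi\ell_h^k(x_h)$ for all $\pi$. Otherwise, play a policy drawn from $q_k$ and set all $\widehat V^{k,\pi}=0$.

**Theorem 1.** *There is a universal constant $c$ such that, under Assumption 1, Algorithm 1 with the parameters of Appendix B.1 satisfies*
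$$\mathbb E[\mathrm{Reg}]\le\Gamma^{c(1+\kappa)}\,K^{1-\frac1{3+c\kappa}}\,\log(2K|\Pi|).$$

### 3.1 Transfer by matching

Suppose $\zeta\le1/16$. Let $\mathcal W$ be the convex hull of the ramps
$$x\mapsto\min\big\{1,\max\{0,(g(x)-\theta)/\zeta\}\big\},\qquad g\in\mathcal F,\ \theta\in[-2,2].$$
Set $r_j=2(4\zeta)^j$, $\xi=\zeta\delta/20$ and $M=1$. Let $m$ be the least integer with $r_m\le\delta$.

The routine splits $R_h$ into an active part $V$ and a spare part $\bar V$. At each layer it may discard some of the target $U$, activate spare weight, and deactivate active weight. Write $\mu=[U]$, $\nu=[V]$ and $\bar\nu=[\bar V]$. A triple $(w_1,w_2,w_3)\in\mathcal W^3$ is *feasible with slack $s$* at step $j$ if
$$\begin{aligned}\mu(w_1)&\le\alpha+s,\\ \mu(w_1)+\bar\nu(w_2)+\nu(w_3)&\le r_j+s,\\ \|\mu-\nu-w_1\mu-w_2\bar\nu+w_3\nu\|_{\mathcal F}&\le\zeta r_j+s.\end{aligned}\tag{2}$$

> **Algorithm 2: Transfer$(\pi,h,U)$ for $\zeta\le1/16$**
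>
> Set $V=0$ and $\bar V=R_h$. For $j=0,\dots,m-1$:
> 1. Draw a batch. Find a triple that is feasible with slack $5\xi$ for the empirical versions of $\mu,\nu,\bar\nu$. If none exists, return $0$.
> 2. Evaluating the $w_i$ at $x_{h+j}$, simultaneously set
> $$U\leftarrow(1-w_1)U,\quad V\leftarrow(1-w_3)V+w_2\bar V,\quad\bar V\leftarrow(1-w_2)\bar V+w_3V.$$
> 3. Multiply $U$, $V$ and $\bar V$ by $I^\pi_{h+j+1}$.
>
> Return $V$.

### 3.2 Transfer by calibration

Suppose $\zeta>1/16$. Here we use the nonnegative test functions
$$\mathcal G=\big\{\max\{0,(1+g-\zeta)/2\}:g\in\mathcal F\big\}.$$
Set $M=1/\delta$, $\bar R=(\Gamma^2+1)HA^{m_0}$ and $S=2+M\bar R$. Let $L$ be the least positive integer for which $\tau=L^{-1/4}$ and $\Lambda=1+2\log L$ satisfy
$$S/L\le\tau^2/16,\qquad 96\,\tau\Lambda\le(1-\zeta)\delta^2.\tag{3}$$
Set $\xi=\tau/(2L)$, and let $m$ be the least integer with $\zeta^m\Lambda\le\delta^2/32$.

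The routine pools the target and the source into one weight $Y\ge U$. It maintains a forecast $F\in\{1/L,2/L,\dots,1\}$ of the share of $Y$ that belongs to $U$. For each value $v$ of the forecast, write
$$\mu_v=[U\mathbf 1\{F=v\}],\qquad\sigma_v=[Y\mathbf 1\{F=v\}],\qquad\nu_v=v\sigma_v.$$
Hats denote empirical versions.

> **Algorithm 3: Transfer$(\pi,h,U)$ for $\zeta>1/16$**
>
> Set $Y=U+MR_h$ and $F=1/L$. For $j=0,\dots,m-1$:
> 1. Draw a batch. If there are $w_v\in\mathcal G\cup(-\mathcal G)$ with $\sum_v(\hat\mu_v-\hat\nu_v)(w_v)>2\tau$, set
> $$F\leftarrow\min\Big\{1,\ \tfrac1L\Big\lceil LF\big(1+\tfrac\tau4w_F(x_{h+j})\big)\Big\rceil\Big\}$$
> and repeat this step.
> 2. Multiply $U$ and $Y$ by $I^\pi_{h+j+1}$.
>
> Return $F\cdot(Y-U)$.

To bound its length surely, Phase I aborts and returns zero weights if $|\mathcal C|$ would exceed $\Gamma^2+1$, or if one call of Algorithm 3 would make more than $16\Lambda/\tau^2$ updates.

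## 4 The Stationary Setting

When the losses are the same in every episode, Phase I and one further sample evaluate all of $\Pi$.

**Theorem 2.** *There is a universal constant $c$ such that the following holds under Assumption 1, for stationary losses and all $\epsilon,p\in(0,1]$. Using at most*
$$\Gamma^{c(1+\kappa)}\,\epsilon^{-2-c\kappa}\,\log(2|\Pi|/p)$$
*episodes, one can find a policy whose expected loss is within $\epsilon$ of the best in $\Pi$, with probability at least $1-p$.*

If $\Pi$ contains an optimal policy, the output is $\epsilon$-optimal among all policies, even for $\epsilon\ll\zeta$. This holds, for example, when $\Pi$ consists of the greedy policies of a finite class containing $Q^\star$.

The dependence of the exponent on $\kappa$ is necessary, even with one feature and a known loss.

**Theorem 3.** *Fix $A\ge2$, $\zeta\in(0,1)$ and $H\ge2$ with $\Delta:=\zeta^{H-1}\le1/2$. There are a class $\Pi$ of size $A^{H-1}$, a known stationary loss, and a family of MDPs satisfying Assumption 1 with $d=1$, such that:*

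*(a) For $\epsilon=\Delta/20$, any learner that finds an $\epsilon$-optimal policy with probability $7/8$ in every MDP of the family needs more than $(20\epsilon)^{-2-\kappa}/32$ episodes. In each MDP, $\Pi$ contains an optimal policy.*

*(b) For $K=\lfloor\Delta^{-2-\kappa}/32\rfloor+1$, every learner has expected regret at least $K^{1-1/(2+\kappa)}/48$ in some MDP of the family.*

In this family $H$ and $\log|\Pi|$ are logarithmic in $1/\epsilon$, so Theorems 2 and 3 together give the exponent $2+\Theta(\kappa)$. Taking $\zeta=2^{-1/(H-1)}$ gives a lower bound of $A^{H-1}/8$ at constant accuracy. Thus the results cannot extend to $\zeta=1$.

When weak models of every accuracy are available, as in Examples 2 and 3, we can optimize over $\zeta$.

**Corollary 1.** *Suppose Assumption 1 holds for every $\zeta\in(0,1)$ with $d\le d_0\zeta^{-b}$. Then the sample complexity is at most*
$$(d_0AH)^{O(1)}\exp\Big(O\big((1+b)\sqrt{\log A\cdot\log(A/\epsilon)}\big)\Big)\,\frac{\log(2|\Pi|/p)}{\epsilon^2}.$$
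*For fixed $A$ and $b$, the adversarial regret is at most $(d_0H)^{O(1)}K^{2/3+o(1)}\log(2|\Pi|)$.*

Known rates for competing with all policies in such models deteriorate with the dimension, or with slow eigenvalue decay (Sinclair et al., 2019; Yang et al., 2020; Vakili, 2024). Against a finite class, nonparametric dynamics have only a vanishing effect on the exponent of $1/\epsilon$.

## 5 Analysis Overview

This section outlines the argument, and the appendices give the full proofs. Phase I aims to make $[U_h^\pi]$ close to $\rho_h^\pi$ in $L_1$, so that the weights are accurate for every bounded loss. Since $\rho_h^\pi$ has mass one,
$$\big\|[U_h^\pi]-\rho_h^\pi\big\|=2\underbrace{\big\|([U_h^\pi]-\rho_h^\pi)_+\big\|}_{\text{Excess}}+\underbrace{1-\mathbb EU_h^\pi}_{\text{Deficit}}.\tag{4}$$
The deficit can be estimated from data. The excess cannot, so we control it by construction.

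**Bounding the excess.** Each transfer adds at most $\delta$ to the excess, whether or not $\mathcal C$ explores well. In Algorithm 2, a correction at most doubles the bound on the $L_1$ discrepancy and makes the discrepancy nearly invisible to $\mathcal F$. The next transition then multiplies it by about $\zeta$. Because of the doubling, this argument cannot work for $\zeta\ge1/2$.

Algorithm 3 uses the potential $\sum_v\mathrm{KL}(\mu_v\|\nu_v)$ instead. This potential is not observable, but each update lowers it by at least the decrease of an observable loss. Once no update is available, the next transition contracts it by a factor $\zeta$, up to a small additive error.

**Bounding the deficit.** If $[R_h]$ nearly dominates $\rho_h^\pi$, a transfer discards little mass. A large deficit therefore shows that $\pi$ is not yet covered by $\mathcal C$. A long sequence of uncovered policies would produce many measures whose next-state laws overlap very little. Their backups would correlate with random signs, contradicting the complexity bound on $\mathcal F$. So $\mathcal C$ grows at most $\Gamma^2$ times.

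**Concluding the proof.** Suppressing factors that do not involve $\epsilon$ or $K$, Phase I takes $\epsilon^{-2-O(\kappa)}$ episodes and returns weights of size $\epsilon^{-O(\kappa)}$. Hence
$$\mathbb E[\mathrm{Reg}]\lesssim\epsilon^{-2-O(\kappa)}+\epsilon K+\epsilon^{-O(\kappa)}\sqrt{K/\epsilon},$$
and Theorem 1 follows by tuning $\epsilon$.

## Appendix A: Analysis Preliminaries

A Markov kernel preserves total mass and does not increase $\|e_+\|$. Assumption 1 gives the following sharper bounds.

**Lemma 1.** *For every finite signed measure $e$ on $\mathcal X$ and every $T=T_h^\pi$,*
$$\text{(a)}\quad\|eT\|\le\zeta\|e\|+\|e\|_{\mathcal F},\qquad\qquad\text{(b)}\quad\|(eT)_+\|\le\zeta\|e_+\|+\sup_{w\in\mathcal G}e(w).$$

*Proof.* Attaching an action drawn from $\pi$ changes neither left-hand side, so we may replace $eT$ by $eP_h$. Let $Z$ be the positive set of a Hahn decomposition of $eP_h$. Let $f=2\cdot\mathbf 1_Z-1$, and choose $g\in\mathcal F$ with $\|P_hf-g\|_\infty\le\zeta$. Then $\|eP_h\|=e(P_hf)\le e(g)+\zeta\|e\|$, which gives (a).

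The function $w=\max\{0,(1+g-\zeta)/2\}$ satisfies $0\le P_h(Z|\cdot)-w\le\zeta$. Hence $\|(eP_h)_+\|=e(P_h(Z|\cdot))\le e(w)+\zeta\|e_+\|$, which gives (b). ∎

Call a quantity *moderate* if it is at most $\Gamma^{c(1+\kappa)}\epsilon^{-c\kappa}$ for a universal constant $c$. Since $\Gamma\ge8$, universal constants are moderate. So are sums and products of a bounded number of moderate quantities.

In both ranges of $\zeta$, let $\bar R=(\Gamma^2+1)HA^{m_0}$, and define
$$W=2M\bar RA^{2m},\qquad\mathcal H=\{wg:w\in\mathcal W,\ g\in\mathcal F\cup\{1\}\}\cup\mathcal G.$$
The class $\mathcal W$ contains the constants $0$ and $1$, so $\mathcal H$ contains $\mathcal F$ and $\mathcal W$.

The *good event* is the event that, whenever Phase I estimates the measure of a weight $U$ from a batch, the estimate satisfies $\|\widehat{[U]}-[U]\|_{\mathcal H}\le\xi$. Note that $\xi\le\delta$ in both ranges.

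**Lemma 2.** *Every weight in Phase I is at most $W$, and $W$ is moderate. The batch size $n$ can be chosen so that the good event has probability at least $1-p$, and Phase I lasts at most a moderate multiple of $\epsilon^{-2}\log(2|\Pi|/p)$ episodes.*

*Proof.* Both routines return a weight bounded by $MR_hI_{h+1}^\pi\cdots I_{h+m}^\pi\le M\bar RA^m$. The weight $U_1^\pi$ is also at most $M\bar RA^m$. Each of these is multiplied by at most $m$ further ratios, and Algorithm 3 adds at most $M\bar RA^m$ when forming $Y$. So all weights are at most $W$.

The quantity $\delta^{-\kappa}$ is moderate, and therefore so are $A^{m_0}\le A\delta^{-2\kappa}$ and $\bar R$. We treat the remaining parameters in the two ranges.

- If $\zeta\le1/16$, then $4\zeta\le\sqrt\zeta$, so $A^m\le A(2/\delta)^{2\kappa}$ is moderate. Also $\epsilon/\xi=140H^3/\zeta$ is moderate.
- If $\zeta>1/16$, then $\kappa\ge1/4$, so $1/\delta$ is moderate. By (3), $L$ is bounded by a fixed polynomial in $S$, $1/\delta$ and $1/(1-\zeta)$. Hence $M$, $L$ and $1/\xi$ are moderate. Since $\kappa\le\log A/(1-\zeta)\le\Gamma$, we have $\Lambda=O((1+\kappa)\log(\Gamma/\epsilon))=O(\Gamma^2/\epsilon)$. So $A^m\le A(32\Lambda/\delta^2)^\kappa$ is moderate.

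In both cases $W$ and $\epsilon/\xi$ are moderate. By the abort rules, the number of batches is moderate, and the number of estimates per policy is at most a moderate number $J$.

By Lemma 7(a) and the identity $4wg=(w+g)^2-(w-g)^2$, the class $\mathcal H$ has complexity $O(d/\zeta^2)$. Each weight is fixed before the batch that estimates it is drawn. Lemma 7(b) and a union bound therefore show that it suffices to take
$$n=\big\lceil CW^2\xi^{-2}\big(d/\zeta^2+\log(2J|\Pi|/p)\big)\big\rceil$$
for a universal constant $C$. ∎

## Appendix B: Theorem Proofs

Say that $\mathcal C$ *covers* $\pi$ if $\|(\rho_h^\pi-[R_h])_+\|\le\delta$ for all $h$. The next two lemmas are proved in Appendices C and D.

**Lemma 3 (Cover size).** *Suppose each policy in a sequence $\pi_1,\dots,\pi_N$ is not covered by the list consisting of the uniform policy and its predecessors. Then $N\le\Gamma^2$.*

**Lemma 4 (Transfer).** *Consider a call $\mathrm{Transfer}(\pi,h,U)$ with $\mathbb EU\le2$. On the good event the call does not abort Phase I, and its output $U'$ satisfies:*

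*(a) $\|([U']-[U]T_h^\pi\cdots T_{h+m-1}^\pi)_+\|\le\delta$.*

*(b) If $\|([U]-[R_h])_+\|\le\alpha$, then $\mathbb EU'\ge\mathbb EU-3H\alpha$.*

Together they give the guarantee for Phase I.

**Proposition 1.** *On the good event, Phase I returns weights with $\|[U_h^\pi]-\rho_h^\pi\|\le\epsilon$ for all $\pi\in\Pi$ and $h\le H$.*

*Proof.* Consider one execution of step 2. We have $[U_1^\pi]=\rho_1^\pi$. By (1), multiplying by $I_h^\pi$ does not increase the excess. By Lemma 4(a), a transfer increases it by at most $\delta$. Induction on $h$ gives
$$\|([U_h^\pi]-\rho_h^\pi)_+\|\le(h-1)\delta.\tag{5}$$
This implies $\mathbb EU_h^\pi\le2$, as needed to continue the induction.

Suppose $\mathcal C$ covers $\pi$. Then (5) gives $\|([U_h^\pi]-[R_h])_+\|\le H\delta=\alpha$ for all $h$. There are at most $H$ transfers, so Lemma 4(b) gives $\mathbb EU_h^\pi\ge1-3H^3\delta$. Thus $\pi$ passes the test in step 3.

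Every appended policy is therefore uncovered when it is appended. By Lemma 3, Phase I ends without aborting. At that point $\mathbb EU_h^\pi\ge1-5H^3\delta$ for all $\pi$ and $h$. By (4) and (5), the error is at most $2H\delta+5H^3\delta\le\epsilon$. ∎

### B.1 Theorem 1 proof

By Lemma 2, there is a universal constant $c_0$ such that, with $G=\Gamma^{c_0(1+\kappa)}$ and $N$ the length of Phase I,
$$W^2\le G\epsilon^{-c_0\kappa},\qquad N\le G\epsilon^{-2-c_0\kappa}\log(2|\Pi|/p).$$
Choose
$$\epsilon=p=K^{-1/(3+c_0\kappa)},\qquad\eta=\frac1{HW}\sqrt{\frac{\epsilon\log(2|\Pi|)}K}.$$
Phase I contributes at most $HN$ to the regret. Failure of the good event contributes at most $\epsilon HK$ in expectation, and so do the exploration episodes of Phase II.

Condition on a Phase I outcome in the good event. Given the past, $\widehat V^{k,\pi}$ has mean $\sum_h[U_h^\pi](\ell_h^k)$. By Proposition 1, this is within $\epsilon H$ of $V^{k,\pi}$. The estimate is nonnegative and has second moment at most $H^2W^2/\epsilon$. Lemma 8 gives, for every $\pi^\star\in\Pi$,
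$$\mathbb E\sum_{k\in\text{Phase II}}\Big(\sum_\pi q_k(\pi)V^{k,\pi}-V^{k,\pi^\star}\Big)\le2\epsilon HK+2HW\sqrt{\frac{K\log(2|\Pi|)}\epsilon}.$$

Our choice of $\epsilon$ gives $N\le G\epsilon K\log(2K|\Pi|)$ and $W\sqrt{K/\epsilon}\le\sqrt G\,\epsilon K$. The total is $O(HG\epsilon K\log(2K|\Pi|))$, and enlarging $c_0$ proves the theorem. ∎

### B.2 Theorem 2 and Corollary 1 proofs

Run Phase I with accuracy $\epsilon/(4H)$ and confidence $p/2$. On the good event, the variable $\sum_hU_h^\pi\ell_h(x_h)$ lies in $[0,HW]$, and its mean is within $\epsilon/4$ of the expected loss of $\pi$.

By Hoeffding's inequality, $O(H^2W^2\epsilon^{-2}\log(2|\Pi|/p))$ further exploration episodes estimate all these means within $\epsilon/4$, with probability at least $1-p/2$. The empirical minimizer is then within $\epsilon$ of the best policy in $\Pi$. Lemma 2 bounds the total number of episodes, proving Theorem 2.

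For the corollary, take $\zeta=\exp\big(-\sqrt{\log A\cdot\log(A/\epsilon)}\big)$. Then
$$\zeta\le\tfrac12,\qquad\kappa\le1,\qquad\epsilon^{-\kappa}\le1/\zeta,\qquad\Gamma\le2d_0AH\zeta^{-1-b}.$$
Substituting into Theorem 2 gives the first claim. For the second, use the same $\zeta$ with $1/K$ in place of $\epsilon$. Then $K^{1-1/(3+c\kappa)}\le K^{2/3}\zeta^{-c}$, and Theorem 1 applies. ∎

### B.3 Theorem 3 proof

The construction is a combination lock with hidden states, as in Krishnamurthy et al. (2016), whose progress survives each step with probability $\zeta$.

**The family.** Each layer $2\le h\le H-1$ has $2n$ states, split into $n$ *live* and $n$ *dead* states. Let $\lambda_h$ and $\beta_h$ be uniform on the live and dead states respectively. The state $s_1$ is live.

Layer $H$ has two states, *good* and *bad*. Let $\lambda_H$ be the point mass on good, and let $\beta_H$ be uniform on both. The loss is $1$ at bad and $0$ elsewhere.

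An MDP is specified by the splits and a secret $\theta\in\mathcal A^{H-1}$:
$$P_h(\cdot|s,a)=\begin{cases}\zeta\lambda_{h+1}+(1-\zeta)\beta_{h+1}&\text{if $s$ is live and }a=\theta_h,\\ \beta_{h+1}&\text{otherwise.}\end{cases}$$
Every $P_h(\cdot|x)$ is at distance $\zeta$ from $(1-\zeta)\beta_{h+1}$. So Assumption 1 holds with $\mathcal F$ the constants in $[-1,1]$, and $d=1$.

Let $\Pi$ be the set of fixed action sequences. Every policy has expected loss in $[(1-\Delta)/2,\,1/2]$, and $\theta$ attains the minimum. Note that $|\Pi|=A^{H-1}=\Delta^{-\kappa}$.

**Reduction to a bandit problem.** Let $K$ be as in (b), and draw $\theta$ uniformly. In each middle layer, name the states through a uniformly random bijection from $\{\text{live},\text{dead}\}\times[n]$. Draw in advance the uniform index in $[n]$ used by each episode at each middle layer.

With probability at least $1-HK^2/n$, no index repeats within a layer. Condition on this event. The observed names are then distinct and uniformly random, independently of which visited states are live. So they serve only as internal randomness for the learner. The learner faces a bandit problem with arm set $\Pi$ and Bernoulli losses. Arm $\theta$ has mean $(1-\Delta)/2$, and all other arms have mean $1/2$.

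**The bandit bound.** We follow Auer et al. (2002). Let $\mathbb P_0$ be the law of the interaction when all arms have mean $1/2$, and let $N_\theta$ count the pulls of $\theta$ before episode $k\le K$. Up to the choice of the $k$th arm, the relative entropy from $\mathbb P_0$ to $\mathbb P_\theta$ is
$$-\tfrac12\log(1-\Delta^2)\,\mathbb E_0N_\theta\le\Delta^2\,\mathbb E_0N_\theta.$$
By Pinsker's and Jensen's inequalities, the probability of pulling $\theta$ in episode $k$, averaged over $\theta$, is at most
$$\frac1{|\Pi|}+\sqrt{\frac{(K-1)\Delta^2}{2|\Pi|}}\le\frac12+\frac18.$$
The conditional expected excess loss in episode $k$ is thus at least $3\Delta/16$. For $n$ large enough, the unconditional one is at least $\Delta/8$.

Summing over $k$ gives average regret at least $K\Delta/8$. Since $\Delta\ge(32K)^{-1/(2+\kappa)}\ge K^{-1/(2+\kappa)}/6$, this proves (b).

For (a), suppose a learner succeeds using at most $K-1$ episodes, and let it play its output in episode $K$. Its expected excess loss there is at most $\Delta/20+\frac18\cdot\frac\Delta2<\Delta/8$, a contradiction. ∎

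## Appendix C: Cover Size Proof

*Proof of Lemma 3.* For every policy $\pi$, the kernel $T_t^\pi$ is at most $A$ times the kernel of the uniform policy. If $h\le m_0$, the episodes with $t=0$ therefore give $[R_h]\ge\rho_h^\pi$. If $h>m_0$, then
$$[R_h]\ge\sum_{\pi'\in\mathcal C}\sum_{t=h-m_0}^{h-1}\rho_t^{\pi'}T_t^\pi\cdots T_{h-1}^\pi.\tag{6}$$

**Labeling the policies.** Let $\lambda=\sqrt\zeta$, so that $\lambda^{m_0}\le\delta$. Fix $i$, and a layer $h>m_0$ at which $\pi_i$ is not covered. Set $u_{i,0}=\rho_{h-m_0}^{\pi_i}$. For $0\le j<m_0$ and $t=h-m_0+j$, define the state measure
$$v_{i,j}=\Big(u_{i,j}P_t-\sum_{l<i}\rho_t^{\pi_l}P_t\Big)_+,$$
and obtain $u_{i,j+1}$ from $v_{i,j}$ by attaching an action drawn from $\pi_i$. By induction $u_{i,j}\le\rho_t^{\pi_i}$, and by definition
$$u_{i,j}T_t^{\pi_i}\le u_{i,j+1}+\sum_{l<i}\rho_t^{\pi_l}T_t^{\pi_i}.$$
Iterating this inequality and using (6) gives $\rho_h^{\pi_i}\le u_{i,m_0}+[R_h]$. Hence $\|u_{i,m_0}\|>\lambda^{m_0}$, while $\|u_{i,0}\|=1$. So some $j<m_0$ satisfies
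$$\|u_{i,j}\|\le\lambda^j,\qquad\|v_{i,j}\|>\lambda^{j+1}.$$
Give $i$ the label $(h,j)$. There are at most $H^2$ labels.

**Counting one label.** Let $J$ be a nonempty set of indices with the same label $(h,j)$. Write $u_i=u_{i,j}$ and $P=P_t$. Since $u_l\le\rho_t^{\pi_l}$ for $l\in J$, we have for each $i\in J$
$$\max_{l\in J,\,l\le i}u_lP-\max_{l\in J,\,l<i}u_lP\ge v_{i,j},$$
where an empty maximum is zero. Summing over $i$ gives $\|\max_{i\in J}u_iP\|>|J|\lambda^{j+1}$.

Partition $\mathcal S$ into sets $Z_i$, $i\in J$, such that $u_iP$ attains the maximum on $Z_i$. For independent uniform signs $\varepsilon_i$, let $f_\varepsilon=\sum_i\varepsilon_i\mathbf 1_{Z_i}$. Applying Assumption 1 to $f_\varepsilon$,
$$|J|\lambda^{j+1}<\sum_i(u_iP)(Z_i)=\mathbb E\sum_i\varepsilon_iu_i(Pf_\varepsilon)\le\zeta\lambda^j|J|+\mathbb E\sup_{g\in\mathcal F}\sum_i\varepsilon_iu_i(g).$$
Draw independent points $z_i\sim u_i/\|u_i\|$. By Jensen's inequality and Lemma 7(a), the last expectation is at most
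$$\mathbb E\sup_{g\in\mathcal F}\sum_i\varepsilon_i\|u_i\|g(z_i)\le\lambda^j\sqrt{d|J|}.$$
Thus $|J|\le d/(\lambda-\zeta)^2\le4d/(\zeta(1-\zeta))^2$. Summing over the labels and using $A\ge2$ gives $N\le\Gamma^2$. ∎

## Appendix D: Transfer Proofs

In this appendix $T^{(j)}=T_h^\pi\cdots T_{h+j-1}^\pi$, and we work on the good event.

### D.1 Transfer by matching

We first show that any part of a measure can be imitated by a function in $\mathcal W$. The error is proportional to the mass of that part, so the same class can correct smaller and smaller discrepancies.

**Lemma 5.** *Let $\sigma$ be a finite nonnegative measure and let $v:\mathcal X\to[0,1]$. There is $w\in\mathcal W$ with $\sigma(w)=\sigma(v)$ and $\|(v-w)\sigma\|_{\mathcal F}\le\zeta\sigma(v)$.*

*Proof.* If $\sigma(v)=0$, take $w=0$. Otherwise, let $\mathcal W'=\{w\in\mathcal W:\sigma(w)=\sigma(v)\}$, which is convex.

Fix $g\in\mathcal F$. As $\theta$ goes from $-2$ to $2$, the ramp defined by $(g,\theta)$ goes continuously from $1$ to $0$. So for some $\theta$ this ramp $w$ lies in $\mathcal W'$.

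Where $g-\theta\notin(0,\zeta)$, the product $(v-w)(g-\theta)$ is nonpositive. Elsewhere it equals $\zeta w(v-w)\le\zeta v/4$. Hence
$$\sigma\big((v-w)g\big)=\sigma\big((v-w)(g-\theta)\big)\le\zeta\sigma(v)/4.$$
The map $g\mapsto\inf_{w\in\mathcal W'}\sigma((v-w)g)$ is Lipschitz on $L_2(\sigma)$. So it is at most $\zeta\sigma(v)/4$ on the closure of $\mathcal F$, which is convex and weakly compact. Sion's minimax theorem gives
$$\inf_{w\in\mathcal W'}\sup_{g\in\mathcal F}\sigma\big((v-w)g\big)\le\zeta\sigma(v)/4.$$
The claim follows because $\mathcal F$ is symmetric. ∎

*Proof of Lemma 4 for $\zeta\le1/16$.* Let $\mu_j,\nu_j,\bar\nu_j$ be the measures at the start of step $j$, and set $e_j=\mu_j-\nu_j$. The updates preserve $V+\bar V$ and only decrease $U$. So by (1),
$$\nu_j+\bar\nu_j=[R_h]T^{(j)},\qquad\mu_j\le\mu_0T^{(j)}.\tag{7}$$
Each line of (2) involves at most five estimated terms. Thus a triple that is truly feasible with slack $0$ is empirically feasible with slack $5\xi$. Likewise, the chosen triple is truly feasible with slack $10\xi$.

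**Part (a).** We claim that $\|e_j\|\le r_j$ as long as the routine runs. Initially $\|e_0\|\le2=r_0$. After the update at step $j$, the discrepancy is
$$e'=e_j-w_1\mu_j-w_2\bar\nu_j+w_3\nu_j.$$
By (2), $\|e'\|\le2r_j+10\xi$ and $\|e'\|_{\mathcal F}\le\zeta r_j+10\xi$. Lemma 1(a) gives
$$\|e_{j+1}\|\le3\zeta r_j+20\xi\le4\zeta r_j=r_{j+1},$$
where we used $20\xi=\zeta\delta\le\zeta r_j$ for $j<m$.

If the routine completes, then $\nu_m\le\mu_0T^{(m)}+(e_m)_-$ and $\|e_m\|\le\delta$, which proves (a). If it returns $0$, then (a) is immediate.

**Part (b).** By the hypothesis and (7),
$$\|(e_j-\bar\nu_j)_+\|\le\big\|\big((\mu_0-[R_h])T^{(j)}\big)_+\big\|\le\alpha.$$
Define $[0,1]$-valued densities $v_1,v_2,v_3$ by
$$v_1\mu_j=(e_j-\bar\nu_j)_+,\qquad v_2\bar\nu_j=\min\{(e_j)_+,\bar\nu_j\},\qquad v_3\nu_j=(e_j)_-.$$
Then $e_j=v_1\mu_j+v_2\bar\nu_j-v_3\nu_j$. The three masses sum to $\|e_j\|\le r_j$, and the first is at most $\alpha$.

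Applying Lemma 5 to each density gives a triple that is feasible with slack $0$. So the routine completes. Each step removes mass at most $\alpha+10\xi$ from the target, and hence
$$\|\nu_m\|\ge\|\mu_m\|-\delta\ge\|\mu_0\|-m(\alpha+10\xi)-\delta\ge\|\mu_0\|-3H\alpha.\qquad∎$$

### D.2 Transfer by calibration

For finite nonnegative measures, identified with their densities, let
$$\mathrm{KL}(\mu\|\nu)=\int\Big(\mu\log\frac\mu\nu-\mu+\nu\Big).$$
The integrand is nonnegative, jointly convex and positively homogeneous. Consequently,
$$\mathrm{KL}\Big(\sum_i\mu_i\,\Big\|\,\sum_i\nu_i\Big)\le\sum_i\mathrm{KL}(\mu_i\|\nu_i).\tag{8}$$
The integrand is also at least $(\sqrt\mu-\sqrt\nu)^2$. Since $|\mu-\nu|\le(\sqrt\mu-\sqrt\nu)^2+2\sqrt\mu\,|\sqrt\mu-\sqrt\nu|$, the Cauchy–Schwarz inequality gives
$$\|\mu-\nu\|\le\mathrm{KL}(\mu\|\nu)+2\sqrt{\|\mu\|\,\mathrm{KL}(\mu\|\nu)}.\tag{9}$$

**Lemma 6.** *If $\mu\le L\nu$, then every kernel $T=T_h^\pi$ satisfies*
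$$\mathrm{KL}(\mu T\|\nu T)\le\zeta\,\mathrm{KL}(\mu\|\nu)+(1+\log L)\|\mu-\nu\|_{\mathcal G}.$$

*Proof.* Integrating in $y$ separately at each point verifies the identity
$$\mathrm{KL}(\mu\|\nu)=\int_1^L\frac{\|(\mu-y\nu)_+\|}y\,dy+\int_1^\infty\frac{\|(\nu-y\mu)_+\|}{y^2}\,dy.$$
The same identity holds for $(\mu T,\nu T)$, since $\mu T\le L\nu T$.

Every $w\in\mathcal G$ is nonnegative. So for $y\ge1$, both $(\mu-y\nu)(w)$ and $(\nu-y\mu)(w)$ are at most $\|\mu-\nu\|_{\mathcal G}$. Apply Lemma 1(b) under both integrals. ∎

*Proof of Lemma 4 for $\zeta>1/16$.* Let $\mu^{\rm in}$ be the measure of the input weight. Throughout the call, $U\le Y$, $\mathbb EU\le2$ and $\mathbb EY\le S$. Define
$$\mathcal L(F)=\mathbb E[YF-U\log F],\qquad\Phi=\sum_v\mathrm{KL}(\mu_v\|\nu_v).$$
Both are nonnegative, since $F\le1$. Initially both are at most $S/L+2\log L\le\Lambda$.

**Updates decrease the loss.** A batch estimates $\sum_v(\mu_v-\nu_v)(w_v)$ within $2L\xi=\tau$, uniformly over the $w_v$. So at an update the true sum exceeds $\tau$.

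Let $\tilde F=F(1+\frac\tau4w_F)$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathcal L(\tilde F)-\mathcal L(F)\le-\frac\tau4\sum_v(\mu_v-\nu_v)(w_v)+\frac{\tau^2}{16}\mathbb EU\le-\frac{\tau^2}8.$$
Rounding up increases $\mathcal L$ by at most $S/L\le\tau^2/16$. Capping at one does not increase it, because $y\mapsto Yy-U\log y$ is nondecreasing for $y\ge1$.

So each update lowers $\mathcal L$ by at least $\tau^2/16$. Step 2 leaves $\mathcal L$ unchanged. Hence there are at most $16\Lambda/\tau^2$ updates, and the call does not abort.

**Updates do not increase the potential.** The new forecast has the form $F'=\varphi(F,x)$, where $x$ is the current state-action pair. The new pair $(\mu'_{v'},\nu'_{v'})$ is the sum over $v$ of the pairs $(\mu_v,\varphi(v,\cdot)\sigma_v)$, each restricted to $\{x:\varphi(v,x)=v'\}$. By (8),
$$\Phi'\le\sum_v\mathrm{KL}\big(\mu_v\,\|\,\varphi(v,\cdot)\sigma_v\big)=\Phi+\mathcal L(F')-\mathcal L(F)\le\Phi.$$

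**Transitions contract the potential.** When step 1 ends, $\sum_v\|\mu_v-\nu_v\|_{\mathcal G}\le3\tau$. Step 2 applies the kernel $T_{h+j}^\pi$ to each $\mu_v$ and $\nu_v$. Since $\mu_v\le\sigma_v\le L\nu_v$, Lemma 6 shows that the new potential is at most $\zeta\Phi+3\tau\Lambda$. After $m$ layers, (3) and the choice of $m$ give
$$\Phi\le\zeta^m\Lambda+\frac{3\tau\Lambda}{1-\zeta}\le\frac{\delta^2}{16}.$$
At that point $\sum_v\mu_v=\mu^{\rm in}T^{(m)}$ and $\sum_v\nu_v=[FY]$. By (8) and (9),
$$\big\|[FY]-\mu^{\rm in}T^{(m)}\big\|\le\delta.\tag{10}$$
The output $U'=F(Y-U)$ satisfies $0\le U'\le FY$. This proves (a), and shows that $\mathbb EU'\le3$.

**Part (b).** The final forecast is a function of the trajectory from layer $h$ onward. Let $\bar F(x)\in[0,1]$ be its expectation when the trajectory starts at $x_h=x$ and follows $\pi$. The final weights $U$ and $Y-U$ are the input weight and $MR_h$, each multiplied by $I_{h+1}^\pi\cdots I_{h+m}^\pi$. Therefore
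$$\mathbb E[FU]=\mu^{\rm in}(\bar F),\qquad\mathbb EU'=M[R_h](\bar F).$$
The hypothesis of (b) now gives
$$\mathbb E[FU]\le[R_h](\bar F)+\alpha\le3\delta+\alpha.$$
Combining this with (10),
$$\mathbb EU'=\mathbb E[FY]-\mathbb E[FU]\ge\|\mu^{\rm in}\|-4\delta-\alpha\ge\|\mu^{\rm in}\|-3H\alpha,$$
where we used that $H\ge2$ whenever a transfer is made. ∎

## Appendix E: Additional Lemmas

The following standard facts come from contraction, symmetrization and the bounded differences inequality; see Bartlett and Mendelson (2002).

**Lemma 7.** *(a) For fixed points $z_i$, let $\mathfrak R(\mathcal H)=\mathbb E\sup_{\varphi\in\mathcal H}|\sum_i\varepsilon_i\varphi(z_i)|$. This quantity is unchanged by taking symmetric convex hulls, and is subadditive under sums and unions of classes. It does not increase when the $i$th term is multiplied by a fixed $c_i\in[-1,1]$. It grows by a factor of at most $2\beta$ under composition with a $\beta$-Lipschitz function vanishing at zero.*

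*(b) Let $\mathcal H$ be a class of $[-1,1]$-valued functions of complexity at most $D$. Let $(U_i,z_i)_{i\le n}$ be i.i.d. with $0\le U_i\le W$. With probability at least $1-p$,*
$$\sup_{\varphi\in\mathcal H}\Big|\frac1n\sum_iU_i\varphi(z_i)-\mathbb E[U_1\varphi(z_1)]\Big|\le W\,\frac{2\sqrt D+\sqrt{2\log(1/p)}}{\sqrt n}.$$

The last lemma is the usual second-order bound for exponential weights; see Cesa-Bianchi and Lugosi (2006).

**Lemma 8.** *Let $y_k\in[0,\infty)^\Pi$ and $q_k(\pi)\propto\exp(-\eta\sum_{i<k}y_i(\pi))$. For every $\pi^\star\in\Pi$,*
$$\sum_k\big(\langle q_k,y_k\rangle-y_k(\pi^\star)\big)\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_k\sum_\pi q_k(\pi)y_k(\pi)^2.$$
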